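# A short proof of the support lemma for stochastically ordered multiple regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Normal mixtures with constant weights, constant variances and monotone mean functions are used to model a response that increases stochastically in several predictors. Their justification is a lemma of Bornkamp, Ickstadt and Dunson, which states that $N$ components approximate a stochastically ordered collection of continuous distribution functions uniformly within $\epsilon+1/N$. This note derives the approximation from a single identity: with midpoint quantiles as means, the mixture is an average of rounded values of the target. If zero variances are admitted, the error is at most $1/(2N)$ for every ordered collection. With positive variances, it is at most $\epsilon+1/(2N)$ whenever the collection is uniformly equicontinuous in the response. On the unit cube this holds as soon as the distribution function is continuous in the response and in the predictors. The condition cannot be weakened: with positive variances, the published bound is attainable for all $N$ and $\epsilon$ only for uniformly equicontinuous collections.

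*Keywords*: Conditional quantile; Density regression; Equicontinuity; Normal mixture; Stochastic order.

## 1. INTRODUCTION

In dose–response studies, it is often known in advance that raising any one of several exposures can move the response distribution in only one direction. A model that builds in this knowledge should meet 2 requirements. Each of its members should respect the ordering, and each ordered collection of distributions that might generate the data should be close to one of its members.

Mixture representations of stochastically ordered distributions have been used in Bayesian inference by Hoff (2003) and Dunson and Peddada (2008) for comparing groups, and by Wang and Dunson (2011) for a continuous predictor. Bornkamp *and others* (2010) treated several continuous predictors by mixing normal distributions with multivariate monotone means. Their Lemma 2.1 addresses both requirements and is the main theoretical result of that article. In related work without order constraints, Norets (2010, Section 5) approximated conditional densities in Kullback–Leibler distance by normal mixtures in which only the means depend on the predictors, under conditions on differences of conditional quantiles.

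The ingredients of our proof are classical. The representation of ordered distributions by ordered quantile functions is found in Lehmann (1955). Placing mass $1/N$ at the quantiles of levels $(h-1/2)/N$ is the standard way to approximate a distribution function within $1/(2N)$ (Fang and Wang, 1994; see also Xu and Berger, 2019). The comparison of a finite normal mixture with a Gaussian convolution of the target appears, for densities, in Norets (2010, Section 2).

The simplification lies in the order of the steps. The obvious route discretizes the target and then compares the resulting step function with the normal mixture. That comparison does not converge uniformly as the variance tends to zero, so one has to separate the jump points and keep track of which of them lie near the response value, uniformly in the predictors. We instead round the target inside the Gaussian expectation. Jump points then play no role, no case distinction is needed, and the constant $1/N$ is halved.

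We know of no earlier proof other than the original one. It appears in the online supplement to Bornkamp *and others* (2010), which was not available to us, so we cannot offer a step-by-step comparison. The form of the published bound suggests that it also uses equally weighted quantiles, and we claim no novelty for that choice.

Section 2 gives the proof and determines exactly when the variances can be taken positive. Section 3 treats 2 examples, and Section 4 contains closing remarks.

## 2. METHODOLOGY

### 2.1 *Mixture approximation*

Let $\mathcal X=[0,1]^k$ be ordered componentwise. A collection of distribution functions $F=\{F_{\boldsymbol x},\boldsymbol x\in\mathcal X\}$ on $\mathbb R$ satisfies SO-$\mathcal X$ if $F_{\boldsymbol x}(y)\geqslant F_{\boldsymbol x'}(y)$ for all $y$ whenever $\boldsymbol x\leqslant\boldsymbol x'$. Write $\mathcal M$ for the set of nondecreasing functions $\mathcal X\to\mathbb R$ and $Z$ for a standard normal variable. The model consists of the finite or countable mixtures

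$$
F_{\boldsymbol x}(y)=\sum_h\pi_h\,\Phi(y,\mu_h(\boldsymbol x),\sigma_h^2),\qquad \Phi(y,\mu,\sigma^2)=\Pr(\mu\leqslant y+\sigma Z), \tag{2.1}
$$

where the $\pi_h$ are probability weights and $\mu_h\in\mathcal M$. Distance is measured by $\|F-\tilde F\|=\sup_{\boldsymbol x,y}|F_{\boldsymbol x}(y)-\tilde F_{\boldsymbol x}(y)|$.

Lemma 2.1 of Bornkamp *and others* (2010) makes 2 assertions. First, every mixture (2.1) satisfies SO-$\mathcal X$. Second, given a collection $\tilde F$ of continuous distributions satisfying SO-$\mathcal X$, a number of components $N$ and $\epsilon>0$, some $N$-component mixture satisfies

$$
\|F-\tilde F\|\leqslant\epsilon+\frac1N. \tag{2.2}
$$

That article lets the variances range over $[0,\infty)$ but writes the model in terms of densities, which requires positive variances. We cover both readings. The difference between them is governed by

$$
\omega(\delta)=\sup_{\boldsymbol x,y}\{\tilde F_{\boldsymbol x}(y+\delta)-\tilde F_{\boldsymbol x}(y)\},\qquad \omega_0=\lim_{\delta\downarrow0}\omega(\delta).
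$$

The function $\omega:[0,\infty)\to[0,1]$ is nondecreasing with $\omega(0)=0$. The condition $\omega_0=0$ says that $\tilde F$ is uniformly equicontinuous in $y$.

LEMMA 2.1 (Support)

(i) Every mixture (2.1) satisfies SO-$\mathcal X$.

(ii) Let $\tilde F$ satisfy SO-$\mathcal X$ and let $N\geqslant1$. There are $\mu_1,\ldots,\mu_N\in\mathcal M$ such that, for every $\sigma\geqslant0$, the mixture with $\pi_h=1/N$ and $\sigma_h=\sigma$ satisfies

$$
\|F-\tilde F\|\leqslant\frac1{2N}+\frac12E\{\omega(\sigma|Z|)\}. \tag{2.3}
$$

The last term is zero for $\sigma=0$ and tends to $\omega_0/2$ as $\sigma\downarrow0$.

*Proof.* (i) The function $\Phi(y,\mu,\sigma^2)$ is nonincreasing in $\mu$, so each term of (2.1) is nonincreasing in $\boldsymbol x$.

(ii) Put $u_h=(h-1/2)/N$ and $\mu_h(\boldsymbol x)=\min\{t:\tilde F_{\boldsymbol x}(t)\geqslant u_h\}$, so that

$$
\mu_h(\boldsymbol x)\leqslant t\iff u_h\leqslant\tilde F_{\boldsymbol x}(t).
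$$

By SO-$\mathcal X$, the set defining $\mu_h(\boldsymbol x)$ shrinks as $\boldsymbol x$ increases, and hence $\mu_h\in\mathcal M$. For $u\in[0,1]$, the number $r(u)=N^{-1}\#\{h:u_h\leqslant u\}$ is $u$ rounded to a nearest multiple of $1/N$, so $|r(u)-u|\leqslant1/(2N)$. Now

$$
F_{\boldsymbol x}(y)=\frac1N\sum_{h=1}^N\Pr\{u_h\leqslant\tilde F_{\boldsymbol x}(y+\sigma Z)\}=E\big[r\{\tilde F_{\boldsymbol x}(y+\sigma Z)\}\big]. \tag{2.4}
$$

Dropping $r$ changes the right-hand side by at most $1/(2N)$. The remaining error is the mean of $\tilde F_{\boldsymbol x}(y+\sigma Z)-\tilde F_{\boldsymbol x}(y)$, which has absolute value at most $\omega(\sigma|Z|)$, is nonnegative for $Z>0$ and is nonpositive for $Z<0$. By the symmetry of $Z$, this mean lies between $\pm\frac12E\{\omega(\sigma|Z|)\}$. This proves (2.3), and the limit follows by bounded convergence. □

Taking $\sigma=0$ proves (2.2) for every ordered collection, with the better bound $1/(2N)$. When $\omega_0=0$, every sufficiently small $\sigma>0$ gives the bound $\epsilon+1/(2N)$. In particular, the error can then be brought below $1/N$ with positive variances.

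### 2.2 *Positive variances*

The condition $\omega_0=0$ is automatic for collections that are continuous in both arguments. The proof is a standard compactness argument, in the spirit of Pólya's (1920) theorem on uniform convergence of distribution functions.

LEMMA 2.2 (Equicontinuity) If $\tilde F_{\boldsymbol x}(y)$ is continuous in $y$ for each $\boldsymbol x$ and continuous in $\boldsymbol x$ for each $y$, then $\omega_0=0$.

*Proof.* Choose $\delta_n\downarrow0$ and $(\boldsymbol x_n,y_n)$ with $\tilde F_{\boldsymbol x_n}(y_n+\delta_n)-\tilde F_{\boldsymbol x_n}(y_n)\to\omega_0$. Along a subsequence, $\boldsymbol x_n\to\boldsymbol x\in\mathcal X$ and $y_n\to y\in[-\infty,\infty]$. Give all distribution functions the values 0 at $-\infty$ and 1 at $\infty$. Any neighborhood $[a,b]$ of $y$ in $[-\infty,\infty]$ eventually contains $[y_n,y_n+\delta_n]$, so

$$
\omega_0\leqslant\lim_n\{\tilde F_{\boldsymbol x_n}(b)-\tilde F_{\boldsymbol x_n}(a)\}=\tilde F_{\boldsymbol x}(b)-\tilde F_{\boldsymbol x}(a).
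$$

Since $\tilde F_{\boldsymbol x}$ is continuous on $[-\infty,\infty]$, the right-hand side tends to zero as $[a,b]$ shrinks to $y$. □

This completes the proof of the support lemma. The next result is not part of that proof. It shows that no other argument could reach a larger class of collections with positive variances.

LEMMA 2.3 (Necessity) Every finite or countable mixture (2.1) with all $\sigma_h>0$ satisfies $\|F-\tilde F\|\geqslant\omega_0/2$.

*Proof.* The density of the $h$th component is bounded by $1/\sigma_h$, whatever its mean. Comparing the increments of $\tilde F_{\boldsymbol x}$ and $F_{\boldsymbol x}$ over $[y,y+\delta]$ therefore gives

$$
\omega(\delta)\leqslant2\|F-\tilde F\|+\sum_h\pi_h\min(1,\delta/\sigma_h).
$$

The sum tends to zero as $\delta\downarrow0$ by dominated convergence. □

Together, Lemmas 2.1 and 2.3 show that the distance from an ordered collection to the set of mixtures with positive variances is exactly $\omega_0/2$. Such mixtures thus attain (2.2) for all $N$ and $\epsilon$ if and only if $\omega_0=0$.

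## 3. APPLICATION TO TWO EXAMPLES

Suppose first that $\tilde F$ satisfies SO-$\mathcal X$ and has conditional densities bounded by a common constant $L$. No continuity in $\boldsymbol x$ is assumed, so threshold effects of an exposure are allowed. Then $\omega(\delta)\leqslant L\delta$, and since $E|Z|=\sqrt{2/\pi}$, inequality (2.3) becomes

$$
\|F-\tilde F\|\leqslant\frac1{2N}+\frac{L\sigma}{\sqrt{2\pi}}.
$$

The explicit choice $\sigma=1/(LN)$ gives an error below $1/N$, for any number of predictors.

The second example shows that continuity of each individual distribution is not enough when the variances must be positive. Let $\tilde F_{\boldsymbol x}$ be uniform on $[0,x_1]$ if $x_1>0$, and uniform on $[-1,0]$ if $x_1=0$. Every member has a density, and the collection satisfies SO-$\mathcal X$. An interval $[0,\delta]$ carries all the mass when $0<x_1\leqslant\delta$, so $\omega_0=1$. By Lemma 2.3, every mixture with positive variances has error at least $1/2$, and (2.2) fails for $N\geqslant3$ and $\epsilon<1/6$. The published statement must therefore be understood either as admitting zero variances or as referring to uniformly equicontinuous collections, such as those of Lemma 2.2. Lemma 2.1 proves it in both cases.

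## 4. CONCLUSIONS

The support lemma for stochastically ordered normal mixtures reduces to identity (2.4). The error splits into a rounding term, which depends only on $N$, and a smoothing term, which does not depend on $N$. The proof of Lemma 2.1 uses nothing about $\mathcal X$ beyond its partial order, and it applies unchanged to any continuous symmetric kernel. Compactness of $\mathcal X$ enters only in Lemma 2.2.

As in the original lemma, the means range over all monotone functions. We have not shown that they can be chosen from the smaller class of positive combinations of monotone ridge functions on which Bornkamp *and others* (2010) place their prior. The bounds also concern distribution functions only, and statements about densities or posterior consistency would need further arguments.
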